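# On Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

### Minimax Rates Without a Condition Number

**Abstract.** Robust principal component analysis seeks a low rank matrix in data that carry both noise and gross errors. Its standard convex method is stable principal component pursuit. Without noise, the method succeeds for any singular values and tolerates worst-case errors as well as a constant fraction of random ones. With noise, the sharpest known guarantee needs a controlled condition number, a strong signal and a vanishing fraction of random errors. We remove all three requirements. Take an incoherent matrix of rank $r$ and dimension $n$ at noise level $\sigma$, with $d$ arbitrary entries in each row and column and any constant fraction of randomly signed outliers. We prove that the convex program has a unique solution with Frobenius error $O(\sigma\sqrt r(\sqrt n+d))$, and that this rate is minimax optimal. We also give spectral and entrywise bounds. No assumption is made on the singular values.

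## 1 Introduction

Principal component pursuit is a convex method for splitting a matrix into a low rank part and a sparse part. It goes back to Candès et al. (2011) and Chandrasekaran et al. (2011). Suppose we observe
$$Y=L+E\in\mathbb R^{n_1\times n_2},\qquad n:=n_1+n_2,$$
where $L$ has rank $r\ge1$ and $E$ contains both dense noise and outliers. The stable version of the method (Zhou et al., 2010), in penalized form, is
$$\operatorname*{minimize}_{\mathscr L,\mathscr S}\quad \tau\|\mathscr L\|_*+\lambda\|\mathscr S\|_1+\tfrac12\|Y-\mathscr L-\mathscr S\|_F^2. \tag{1}$$
Here $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms. We write $\|\cdot\|$ for the spectral or Euclidean norm, $s_j(\cdot)$ for singular values, and $\kappa=s_1(L)/s_r(L)$.

**Definition 1 (Incoherence).** Let $U\Lambda V^\top$ be the compact SVD of $L$. Then $L$ is $\mu$-incoherent if every row of $U$ and $V$ has squared norm at most $\mu r/n$.

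The noiseless theory does not involve the singular values of $L$. Recovery is exact under any error pattern with $d\lesssim n/(\mu r)$ entries per row and column (Hsu et al., 2011). It is also exact under any constant fraction of randomly placed and randomly signed errors (Ganesh et al., 2010), and under mixtures of random and worst-case errors (Chen et al., 2013).

The noisy theory is weaker. For Gaussian noise of variance $\sigma_0^2$, the bound of Zhou et al. (2010) is of order $\sigma_0n^2$, whereas $\sigma_0\sqrt{nr}$ is attainable without outliers. The sharpest result we know for (1), specialized to fully observed data, is the following.

**Proposition 2 (Chen, Fan, Ma and Yan, 2021).** Let $n_1=n_2$, and let the noise be independent, symmetric and $\sigma_0$-sub-Gaussian. Let each entry be an outlier independently with probability $\alpha$, with a random sign. If
$$n\gtrsim\kappa^4\mu^2r^2\log^6n,\qquad \alpha\lesssim\frac1{\kappa^3\mu r\log n},\qquad s_r(L)\gtrsim\sigma_0\sqrt{\kappa^4\mu rn\log n},$$
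then with high probability a suitably tuned (1) satisfies $\|\hat L-L\|_F\lesssim\kappa\sigma_0\sqrt n\,\|L\|_F/s_r(L)$.

This leaves open whether (1) is statistically optimal for ill-conditioned or weak signals, for a constant fraction of outliers, and for worst-case outliers. We show that it is.

### 1.1 Motivating example

Let $L$ have rank two, $\mu=O(1)$, and singular values $t\ge\sigma_0n$ and $\sigma_0n$. Increasing $t$ only makes the first factor easier to see. Yet Proposition 2 stops applying once $t\gtrsim\sigma_0n^{5/4}$, and bounds that involve $\|L\|_\infty$ grow linearly in $t$.

Now overwrite $\sqrt n$ entries of every row and column in a fixed pattern. Proposition 2 does not cover such a pattern, and bounds that count the corrupted entries are at least of order $\sigma_0n^{3/4}$. Theorem 5 below gives error $O(\sigma_0\sqrt n)$ for every $t$, as if nothing had been overwritten.

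### 1.2 Contributions

- **No condition number or signal strength.** Our hypotheses and bounds involve $L$ only through $r$ and $\mu$.
- **Any constant fraction of random outliers.** This replaces the fraction $1/(\kappa^3\mu r\log n)$. The noise need not have any moments.
- **Worst-case outliers.** We allow $d\asymp n/(\mu r)$ arbitrary entries in each row and column, the largest order possible even without noise.
- **The minimax rate.** We show that it is $\sigma\sqrt r(\sqrt n+d)$. Thus $\sqrt n$ arbitrary entries per row cost only a constant factor.

## 2 The Mathematical Program and its Properties

Let $\psi(x)=\max(-\lambda,\min(x,\lambda))$, applied entrywise to matrices. Let $\mathcal D_\tau$ denote soft-thresholding of singular values at level $\tau$. All proofs are in the Appendix.

**Lemma 3.** A pair $(\hat L,\hat S)$ solves (1) if and only if $\hat S=Y-\hat L-\psi(Y-\hat L)$ and $\psi(Y-\hat L)\in\tau\,\partial\|\hat L\|_*$. The last condition is equivalent to
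$$\hat L=\mathcal D_\tau\big(\hat L+\psi(Y-\hat L)\big).$$

**Assumption 4.** The matrix $L$ is $\mu$-incoherent, and the entries of $E$ are independent. An unknown fixed set $\Omega$ has at most $d$ positions in each row and column, and the laws of the entries in $\Omega$ are arbitrary. For some $\sigma>0$ and $\rho<1$, with $\lambda=2\sigma$,
$$\mathbb P(|E_{ij}|>\sigma)\le\rho,\qquad |\mathbb E\,\psi(E_{ij})|\le\sigma/\sqrt n\qquad\text{for all }(i,j)\notin\Omega .$$

The second inequality holds for every symmetric law. Define
$$\eta:=\rho-\min_{(i,j)\notin\Omega}\mathbb P(|E_{ij}|\ge3\sigma),\qquad \nu:=\frac{\mu r}n+\frac{\log n}{n+d^2}.$$
Then $0\le\eta\le\rho$. The parameter $\eta$ is small when random outliers are rare, and also when they are gross and occur at a common rate.

**Theorem 5.** For every $\rho_0<1$ there are constants $C_0,C,c>0$ with the following property. Let Assumption 4 hold with $\rho\le\rho_0$, and set $\tau=C_0\sigma(\sqrt n+d)$. Suppose that either

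(a) $\mu r(\sqrt n+d)\le cn$ and $\eta(\mu r+\log n)\le c$, or

(b) $\mu r^2(\sqrt n+d)\le cn$.

Put $\beta=1$ in case (a) and $\beta=\sqrt r$ in case (b). With probability at least $1-n^{-10}$, program (1) has a unique solution, and
$$\|\hat L-L\|_F\le C\tau\sqrt r,\qquad \|\hat L-L\|\le C\beta\tau,\qquad \|\hat L-L\|_\infty\le C\beta^2\nu\tau\le\sigma/2 .$$

We briefly describe the proof. We run the fixed point iteration of Lemma 3 from the true matrix $L$, with the clean entries revealed, and show that its limit solves (1). Li and Shkolnik (2024) started such an iteration at the truth to obtain a bound free of $\kappa$ when the corrupted entries form the diagonal, and we use that device. Here the corrupted set is unknown and may contain most entries, so the iterates must also be kept incoherent. For this we compare them with leave-one-out iterates. The comparison uses spectral functions at scale $\tau$ and never factorizes $L$, so neither eigengaps nor $\kappa$ appear.

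**Remark 6.** By the entrywise bound, $\hat S_{ij}=0$ whenever $|E_{ij}|\le\sigma$, and $\hat S_{ij}$ has the sign of $E_{ij}$ whenever $|E_{ij}|\ge3\sigma$. The leading $r$ left singular vectors of $\hat L$ satisfy $\|\sin\Theta(\hat U,U)\|\le2\|\hat L-L\|/s_r(L)$.

## 3 Statistical Guarantees

### 3.1 Sub-Gaussian noise with outliers

Outside $\Omega$, let $E_{ij}=W_{ij}+S_{ij}$, with all variables independent. The noise $W_{ij}$ is symmetric with $\mathbb P(|W_{ij}|>x)\le2e^{-x^2/2\sigma_0^2}$. The outlier $S_{ij}$ equals $\pm a_{ij}$ with probability $\alpha/2$ each and is zero otherwise. The magnitudes $a_{ij}\ge 0$ are arbitrary, and $\alpha\le\alpha_0<1$. For $d=0$ this is the model of Proposition 2.

**Corollary 7.** With suitable $\lambda,\tau$ and constants depending only on $\alpha_0$, each of the following holds with probability at least $1-n^{-10}$.

1. If $\mu r^2(\sqrt n+d)\le cn$, then $\|\hat L-L\|_F\lesssim\sigma_0\sqrt r(\sqrt n+d)$.
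2. Let $\sigma=C\sigma_0\sqrt{\log(\mu r+\log n)}$ and $\mu r(\sqrt n+d)\le cn$. If $\alpha\le c/(\mu r+\log n)$, or if all $a_{ij}\ge4\sigma$, then
$$\|\hat L-L\|+\frac{\|\hat L-L\|_F}{\sqrt r}+\frac{\|\hat L-L\|_\infty}{\nu}\lesssim\sigma(\sqrt n+d).$$

### 3.2 Heavy-tailed noise

Case (b) of Theorem 5 applies to any independent symmetric noise whose absolute values have medians at most $\sigma$. Cauchy noise of scale $\sigma$ is an example. The error is again $O(\sigma\sqrt r(\sqrt n+d))$, however large the entries of $L$ are.

### 3.3 Lower bound

**Theorem 8.** Let $n_1=n_2$ be sufficiently large, $\mu\ge4$, and $\mu r\max(d,1)\le n$. Consider all models with $L$ of rank $r$ and $\mu$-incoherent, $\Omega$ as in Assumption 4, and independent errors that are $N(0,\sigma^2)$ outside $\Omega$. For an absolute $c>0$,
$$\inf_{\tilde L}\ \sup\ \mathbb P\Big(\|\tilde L-L\|_F\ge c\sigma\sqrt r(\sqrt n+d)\Big)\ge\tfrac14 ,$$
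where the infimum is over all estimators. The same holds for the event $\|\tilde L-L\|\ge c\sigma(\sqrt n+d)$.

**Remark 9.** The first part of Corollary 7 is therefore minimax optimal up to a constant. The second is optimal in Frobenius and spectral norm up to the factor $\sqrt{\log(\mu r+\log n)}$. The requirement $\mu rd\lesssim n$ is necessary: a $\mu$-incoherent matrix can consist of $r$ diagonal blocks of side about $n/(\mu r)$, and a larger $d$ lets $\Omega$ cover them.

## 4 Algorithm

Alternating minimization for (1) has closed-form steps.

> **Algorithm 1.** Given $Y,\lambda,\tau$ and any $L^{(0)}$, for $t=0,1,\dots$ set
> $$S^{(t)}=Y-L^{(t)}-\psi(Y-L^{(t)}),\qquad L^{(t+1)}=\mathcal D_\tau(Y-S^{(t)}).$$

This is the proximal gradient method with unit step for a convex loss with 1-Lipschitz gradient. It therefore converges to a minimizer from every starting point (Combettes and Wajs, 2005). By the uniqueness in Theorem 5, that minimizer is the one we analyze. The true matrix and the clean entries are needed only in the proof.

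## 5 Connections to Literature

*Bounded entries.* Agarwal et al. (2012) and Klopp et al. (2017) add a constraint on $\|\mathscr L\|_\infty$ to the program. So do d'Orsi et al. (2021), who allow symmetric noise with very few inliers. These results need no incoherence, but their errors grow with the bound on $\|L\|_\infty$ and do not vanish with the noise.

*Worst-case outliers.* The noisy bounds of Hsu et al. (2011) and Agarwal et al. (2012) grow with the total number of corrupted entries, which can be of order $nd$. Our squared error has $rd^2$ in its place. A quadratic dependence on the corruption level is known for Huber regression (Dalalyan and Thompson, 2019), and for nonconvex low rank methods under conditions on the spectrum (Shen and Xia, 2023).

*Leave-one-out analysis.* We take leave-one-out sequences from Ma et al. (2020) and Ding and Chen (2020). Chen et al. (2020, 2021) apply them to gradient descent on a factorization of $\mathscr L$, started at the truth, and then transfer the result to the convex program. Their dependence on $\kappa$ arises in the analysis of that factorization.

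*What remains.* We do not treat corruptions chosen after seeing the noise, or the vanishing sampling rates allowed by Chen et al. (2021). We require $\mu r\lesssim\sqrt n$. Noiseless results reach larger ranks by also bounding $\|UV^\top\|_\infty$, and Chen (2015) gives planted clique evidence that some such extra condition is needed. We do not know whether the additional factor $r$ in (b) is necessary.

## A Appendix: Proofs

### A.1 Auxiliary Lemmas

All projections are orthogonal, and $Q^\perp=I-Q$. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. In Lemma 10, $f$ acts on eigenvalues.

**Lemma 10.** Let $M,M',N$ be symmetric and let $f$ be $\ell$-Lipschitz. Let $\Pi$ be the spectral projection of $M$ for $\{|x|>\tau/2\}$, and $\Pi'$ that of $M'$ for $\{|x|>\tau/4\}$.

1. $\|f(M)-f(M')\|_F\le\ell\|M-M'\|_F$.
2. $\|\Pi'^\perp\Pi\|\le4\|(M-M')\Pi\|/\tau$.
3. If $\|N\|\le\tau/4$ and $f$ vanishes on $[-3\tau/4,3\tau/4]$, then
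$$\|f(M)-f(M')\|_F\le\ell\big(\|M-M'-N\|_F+\sqrt2\,\|N\Pi\|_F\big).$$

*Proof.* The first two parts are classical. For eigenpairs $(a_i,x_i)$ of $M$ and $(b_j,y_j)$ of $M'$,
$$\|f(M)-f(M')\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2\langle x_i,y_j\rangle^2 .$$
Comparing with the same identity for $f(x)=x$ proves part 1.

For part 2, put $X=\Pi'^\perp\Pi$. Then $XM-M'X=\Pi'^\perp(M-M')\Pi$, while $\|XM\|\ge\frac\tau2\|X\|$ and $\|M'X\|\le\frac\tau4\|X\|$.

For part 3, put $\tilde M=M-\Pi^\perp N\Pi^\perp$. It agrees with $M$ on the range of $\Pi$ and has norm at most $3\tau/4$ on the complement. Hence $f(\tilde M)=f(M)$. Also
$$\tilde M-M'=(M-M'-N)+N\Pi+\Pi N\Pi^\perp .$$
The last two terms are orthogonal, and each has Frobenius norm at most $\|N\Pi\|_F$. Apply part 1. ∎

For a matrix $A$ and vectors $a_i,b_j$, summing over coordinates and applying Cauchy–Schwarz gives
$$\Big|\sum_{i,j}A_{ij}\langle a_i,b_j\rangle\Big|\le\|A\|\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\Big)^{1/2}. \tag{2}$$
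Let $\gamma(X)$ be the infimum of $\max_i\|a_i\|\max_j\|b_j\|$ over representations $X_{ij}=\langle a_i,b_j\rangle$. This is the usual factorization norm. It satisfies $\|X\|_\infty\le\gamma(X)$, and (2) gives $\|A\circ X\|\le\|A\|\gamma(X)$. The use of (2) for sampling masks follows Bhojanapalli and Jain (2014) and Chen and Li (2019).

**Lemma 11.** Let $B$ be a symmetric 0/1 matrix and $H=B-qJ$, with $\|H\|\le q\tau/4$. Put $H_j=\operatorname{diag}(He_j)$. Call a projection $Q$ *regular* if
$$\|Qe_j\|^2\le1/\tau\quad\text{and}\quad\|QH_jQ\|\le q/2\qquad\text{for all }j.$$
Call a symmetric matrix regular if its range lies in that of a regular projection. If $X$ and $X'$ are regular, then
$$\|B\circ(X-X')\|_F^2\ge\tfrac q4\|X-X'\|_F^2 .$$

*Proof.* Let $Q,Q'$ be the corresponding projections. Split $\delta=X-X'$ into the orthogonal parts $\delta_1=Q\delta$ and $\delta_2=Q^\perp\delta=-Q^\perp X'$. Note that $\delta_2=\delta_2Q'$. We have
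$$\|B\circ\delta\|_F^2=q\|\delta\|_F^2+\langle H,\delta_1\circ\delta_1\rangle+\langle H,\delta_2\circ\delta_2\rangle+2\langle H,\delta_1\circ\delta_2\rangle .$$
The columns of $\delta_1$ lie in the range of $Q$, and the rows of $\delta_2$ lie in that of $Q'$. So the two middle terms sum to at least $-\frac q2\|\delta\|_F^2$. For the last term,
$$(\delta_1\circ\delta_2)_{ij}=\langle Qe_i\otimes\delta_2^\top e_i,\ \delta_1e_j\otimes Q'e_j\rangle .$$
By (2), that term has absolute value at most $2\|H\|\tau^{-1}\|\delta_1\|_F\|\delta_2\|_F\le\frac q4\|\delta\|_F^2$. ∎

The next lemma collects the standard norm bound for random matrices, the Hanson–Wright inequality and the matrix Bernstein inequality (Vershynin, 2018).

**Lemma 12.** There is an absolute constant $C_1$ such that the following hold for $n\ge2$.

1. A symmetric $n\times n$ matrix whose upper triangular entries are independent, centered and bounded by 4 has norm at most $C_1\sqrt n$ with probability at least $1-n^{-13}$.
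2. If $x\in\mathbb R^n$ has independent centered entries bounded by 4 and $\Pi$ is a fixed projection, then $\|\Pi x\|\le C_1(\sqrt{\operatorname{rank}\Pi}+\sqrt{\log n})$ with probability at least $1-n^{-13}$.
3. If $X_l$ are independent centered symmetric $n\times n$ matrices with $\|X_l\|\le a$ and $\|\sum_l\mathbb EX_l^2\|\le a$, then $\mathbb P(\|\sum_lX_l\|\ge x)\le2ne^{-x^2/4a}$ for $0\le x\le1$.

### A.2 Section 2

#### A.2.1 Proof of Lemma 3

For fixed $\mathscr L$, the unique optimal $\mathscr S$ is $Y-\mathscr L-\psi(Y-\mathscr L)$. Substituting it leaves $\tau\|\mathscr L\|_*+\sum_{i,j}h(Y_{ij}-\mathscr L_{ij})$, where $h$ is the Huber function with $h'=\psi$. The stated inclusion is the first-order condition for this convex function. It is equivalent to the fixed point equation because $\mathcal D_\tau$ is the proximal map of $\tau\|\cdot\|_*$ (Cai et al., 2010). ∎

#### A.2.2 Proof of Theorem 5

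**Normalization.** Rescale so that $\sigma=1$. Replace each $n_1\times n_2$ matrix $X$ by its dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, and symmetrize $\Omega$ accordingly. Dilation commutes with $\psi$ and $\mathcal D_\tau$. It also preserves the relation $R\in\tau\partial\|X\|_*$, which means $\|R\|\le\tau$ and $\langle R,X\rangle=\tau\|X\|_*$. On symmetric matrices, $\mathcal D_\tau$ applies $x\mapsto\operatorname{sign}(x)(|x|-\tau)_+$ to the eigenvalues.

Now $L$ has rank $k=2r$, and its range projection $P$ satisfies $\|Pe_j\|^2\le\mu r/n\le\nu$. In particular $k=\operatorname{tr}P\le\mu r$. In case (b) we take $\beta=\sqrt k$, which changes only constants. Set
$$q=1-\rho,\quad\theta=1-\frac q8,\quad K=\frac{16}q,\quad\varepsilon=\frac1{96K},$$
$$u=3K\beta\tau\sqrt\nu,\qquad w=3Ku,\qquad\omega=\frac w\tau=9K^2\beta\sqrt\nu .$$
Then $\theta K+2=K$ and $\theta w+6u=w$. The definition of $\nu$ gives $\tau^2\nu\ge C_0^2(k+\log n)$.

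We first choose $C_0$ large and then $c$ small, both depending only on $\rho_0$. Either hypothesis forces $n\ge c^{-2}$, so $n$ is as large as we need. Moreover
$$\nu\tau\le C_0\Big(\frac{\mu r(\sqrt n+d)}n+\frac{2\log n}{\sqrt n}\Big),\qquad\nu\eta n\le\eta(\mu r+\log n),$$
and $r\le n^{1/4}$ in case (b). So we may assume
$$\omega^2\tau\le10^{-4}q^2,\qquad\text{and in case (a) also}\quad\omega^2\eta n\le10^{-4}. \tag{3}$$
In particular $\omega\le q/100$.

**The iterations.** Put $\Phi=\psi(E)$, $\bar\Phi=\mathbb E\Phi$ and $\Phi^\circ=\Phi-\bar\Phi$. Every row of $\bar\Phi$ has $\ell_1$ norm at most $2d+\sqrt n$.

Call $(i,j)$ *clean* if $(i,j)\notin\Omega$ and $|E_{ij}|\le1$. Define an entrywise map $g$ by $g_{ij}=0$ at clean positions and
$$g_{ij}(x)=x+\psi(E_{ij}-x)-\psi(E_{ij})$$
elsewhere. Each $g_{ij}$ is nondecreasing and 1-Lipschitz, with $g_{ij}(0)=0$. Since $\lambda=2$,
$$\Phi+g(\Delta)=\Delta+\psi(E-\Delta)\qquad\text{whenever }\|\Delta\|_\infty\le1. \tag{4}$$

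Let $Z_i$ set row $i$ and column $i$ of a matrix to zero. Start from $L_0=L_0^i=L$, and write $\Delta_t=L_t-L$ and $\Delta_t^i=L_t^i-L$. Define
$$\begin{aligned}G_t&=\Phi+g(\Delta_t),&M_t&=L+G_t,&L_{t+1}&=\mathcal D_\tau(M_t),\\ G_t^i&=Z_i\big(\Phi+g(\Delta_t^i)\big),&M_t^i&=L+G_t^i,&L_{t+1}^i&=\mathcal D_\tau(M_t^i).\end{aligned}$$
All these matrices are dilations. The matrix $M_t^i$ depends only on entries of $E$ outside row and column $i$.

Let $\Pi_t^i$ be the spectral projection of $M_t^i$ for $\{|x|>\tau/4\}$. Let $\chi(x)$ equal 0 for $|x|\le3\tau/4$, equal 1 for $|x|\ge\tau$, and be linear in $|x|$ in between. It is $(4/\tau)$-Lipschitz, and we apply it to eigenvalues.

**The random events.** We thin the clean set to a common rate. For $i\le j$ with $(i,j)\notin\Omega$, let $\xi_{ij}$ be the indicator that $(i,j)$ is clean, times an independent Bernoulli variable of mean $q/\mathbb P(|E_{ij}|\le1)$. On $\Omega$, let $\xi_{ij}$ be an independent Bernoulli variable of mean $q$. Extend $\xi$ symmetrically. The pairs $(E_{ij},\xi_{ij})$ with $i\le j$ are independent, and $\mathbb E\xi=qJ$.

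Let $B$ be $\xi$ with its entries in $\Omega$ set to zero. Define $H$, $H_j$ and regularity as in Lemma 11. Let $\Gamma$ consist of $\Omega$ and those positions in the off-diagonal blocks where $\xi_{ij}=0$ and $|E_{ij}|<3$. A position outside $\Omega$ lies in $\Gamma$ with probability at most $\eta$.

With probability at least $1-n^{-10}$, the following all hold.

- **(E1)** $\|\Phi^\circ\|+2d+\sqrt n\le\varepsilon\tau$ and $\|\xi-qJ\|+d\le\varepsilon\tau$. Hence $\|\Phi\|,\|H\|\le\varepsilon\tau$.
- **(E2)** Every row of $\Gamma$ has at most $2(\tau+\eta n)$ positions.
- **(E3)** $\|\Pi_t^i\Phi^\circ e_i\|\le C_1\big(\sqrt{\operatorname{rank}\Pi_t^i}+\sqrt{\log n}\big)$ for all $i$ and all $t\le n$.
- **(E4)** For all $j$ and all $F\in\{P,\chi(M_0^j),\dots,\chi(M_n^j)\}$: if $\max_l\|Fe_l\|\le11\omega$, then $\|FH_jF\|\le q/4$.

Indeed, (E1) follows from Lemma 12(1) and (E2) from a Chernoff bound. For (E3), condition on the entries outside row and column $i$ and use Lemma 12(2).

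For (E4), condition in the same way, which fixes $F$. Put $X_l=(\xi_{lj}-q)Fe_le_l^\top F$. Since $\|F\|\le1$ and $121\omega^2\le1/\tau$, Lemma 12(3) applies with $a=1/\tau$. It gives $\|\sum_lX_l\|\le q/8$ except with probability $2ne^{-q^2\tau/256}\le n^{-13}$. The positions in $\Omega$ contribute at most $121\omega^2d\le q/8$ more. A union bound over the $O(n^2)$ events proves the claim.

From now on we assume (E1)–(E4). Since $g_{ij}=0$ wherever $B_{ij}=1$, Lemma 11 gives
$$\|g(X-L)-g(X'-L)\|_F\le\theta\|X-X'\|_F\qquad\text{for regular }X,X'. \tag{5}$$

**The induction.** We prove the following for all $t\le n+1$ and all $i$.

- **(H1)** $L_t$ and $L_t^i$ are regular.
- **(H2)** $\|\Delta_t\|_F\le K\tau\sqrt k$ and $\|\Delta_t\|\le K\beta\tau$.
- **(H3)** $\|\Delta_t^ie_i\|\le u$ and $\|L_t-L_t^i\|_F\le w$.
- **(H4)** $\gamma(\Delta_t)\le23\omega^2\tau$.

At $t=0$, $P$ is regular by (3) and (E4), and the other claims are trivial. Assume (H1)–(H4) at some $t\le n$.

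*Step 1: global norms.* As $\|\Phi\|\le\varepsilon\tau$, the matrix $L_1=\mathcal D_\tau(L+\Phi)$ has rank at most $k$, and $\|L_1-L\|\le(1+\varepsilon)\tau$. So $\|L_1-L\|_F\le2\tau\sqrt k$. By Lemma 10(1) and (5),
$$\|\Delta_{t+1}\|_F\le\|g(\Delta_t)\|_F+2\tau\sqrt k\le(\theta K+2)\tau\sqrt k=K\tau\sqrt k .$$
In case (b) this proves (H2) at $t+1$, and also $\|g(\Delta_t)\|\le K\beta\tau$.

In case (a), use $\|\Delta_t\|_\infty\le1$. The difference $g(\Delta_t)-(J-\xi)\circ\Delta_t$ is then supported on $\Gamma$, with entries at most $\|\Delta_t\|_\infty$ in absolute value. Also $J-\xi=\rho J-(\xi-qJ)$. By (E1), (E2), (H4) and (3),
$$\|g(\Delta_t)\|\le\rho\|\Delta_t\|+(3\tau+2\eta n)\gamma(\Delta_t)\le(\rho K+\tfrac12)\tau .$$
Hence $\|\Delta_{t+1}\|\le\tau+\|G_t\|\le(\rho K+2)\tau\le K\tau$, which proves (H2) at $t+1$.

In both cases $\|G_t^i\|\le\|G_t\|+w$, so
$$\|G_t\|,\ \|G_t^i\|\le2K\beta\tau. \tag{6}$$

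*Step 2: the omitted row.* Put $R=M_t^i-\mathcal D_\tau(M_t^i)$. This is $M_t^i$ with its eigenvalues clipped at $\pm\tau$, so $\|Rv\|\le\min(\tau\|v\|,\|M_t^iv\|)$ for all $v$. Since $G_t^ie_i=0$, we have $\Delta_{t+1}^ie_i=-Re_i$ and $M_t^iP^\perp e_i=-G_t^iPe_i$. Therefore
$$\|\Delta_{t+1}^ie_i\|\le\tau\|Pe_i\|+\|G_t^iPe_i\|\le3K\beta\tau\sqrt\nu=u .$$

*Step 3: incoherence.* Let $\Pi$ be the spectral projection of $M_t$ for $\{|x|>\tau/2\}$. Define
$$\pi=\max_j\|\Pi e_j\|,\qquad y=\max_j\|\Pi\Phi e_j\|+\varepsilon\tau\pi .$$
We bound each of these in terms of the other.

We have $\|\Pi v\|\le\frac2\tau\|\Pi M_tv\|$ for all $v$, and
$$M_tP^\perp e_j=\Phi e_j+g(\Delta_t)e_j-G_tPe_j .$$
By (H3), $\|g(\Delta_t)e_j\|\le\|\Delta_te_j\|\le u+w$. Splitting $e_j=Pe_j+P^\perp e_j$ and using (6) gives
$$\tau\pi\le\tau\sqrt\nu+2\big(y+u+w+2K\beta\tau\sqrt\nu\big)\le2y+6w. \tag{7}$$

Next let $N^i=\Phi-Z_i\Phi$. It equals $e_i(\Phi e_i)^\top+\phi e_i^\top$, where $\phi$ is $\Phi e_i$ with entry $i$ set to zero. Thus $\|N^i\|\le2\varepsilon\tau$ and $\|N^i\Pi\|_F\le y$. Moreover
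$$M_t-M_t^i-N^i=\big[g(\Delta_t)-g(\Delta_t^i)\big]+\big[g(\Delta_t^i)-Z_ig(\Delta_t^i)\big].$$
So (5) and (H3) give
$$\|M_t-M_t^i-N^i\|_F\le\theta w+\sqrt2u\le w. \tag{8}$$
By Lemma 10(2), $\|(\Pi_t^i)^\perp\Pi\|\le4(w+y)/\tau$.

The matrix $Z_ig(\Delta_t^i)$ has Frobenius norm at most $2K\tau\sqrt k$. So at most $256K^2k$ of its singular values exceed $\tau/8$. As $\|Z_i\Phi\|\le\tau/8$, Weyl's inequality gives $\operatorname{rank}\Pi_t^i\le257K^2k$. Then (E3) yields
$$\|\Pi_t^i\Phi^\circ e_i\|\le18C_1K\sqrt{k+\log n}\le u,$$
provided $C_0\ge6C_1$.

Finally $\|\Pi\bar\Phi e_i\|\le\pi\|\bar\Phi e_i\|_1\le\varepsilon\tau\pi$. Combining these estimates,
$$\begin{aligned}\|\Pi\Phi e_i\|&\le\|\Pi_t^i\Phi^\circ e_i\|+\|(\Pi_t^i)^\perp\Pi\|\,\|\Phi^\circ\|+\|\Pi\bar\Phi e_i\|\\&\le u+4\varepsilon(w+y)+\varepsilon\tau\pi .\end{aligned}$$
With (7) this gives $y\le u+16\varepsilon w+8\varepsilon y$. Since $\varepsilon w=u/32$, we conclude that
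$$y\le3u,\qquad\pi\le7\omega. \tag{9}$$

*Step 4: the leave-one-out distance.* Apply Lemma 10(3) with $N=N^i$. By (8) and (9), the bracket in that lemma is at most $\theta w+4\sqrt2u\le w$. Taking $f$ to be soft-thresholding, and then $\chi$, gives
$$\|L_{t+1}-L_{t+1}^i\|_F\le w,\qquad\|\chi(M_t)-\chi(M_t^i)\|_F\le4\omega. \tag{10}$$
Together with Step 2, this proves (H3) at $t+1$.

*Step 5: regularity.* We prove the following claim.

> $(*)$ If $M'$ is symmetric and $\|\chi(M')-\chi(M_t)\|_F\le4\omega$, then the spectral projection $Q$ of $M'$ for $\{|x|\ge\tau\}$ is regular.

Put $F'=\chi(M')$ and $F^j=\chi(M_t^j)$. Since $\chi(M_t)=\chi(M_t)\Pi$, the columns of $\chi(M_t)$ have norm at most $7\omega$. By the hypothesis and (10), the columns of $F'$ and $F^j$ have norm at most $11\omega$, and $\|F'-F^j\|\le8\omega$. As $\|H_j\|\le1$, (E4) gives
$$\|F'H_jF'\|\le\|F^jH_jF^j\|+16\omega\le q/2 .$$
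Since $Q=QF'=F'Q$ and $121\omega^2\le1/\tau$, the claim follows. Applied to $M_t$ and to each $M_t^i$, it proves (H1) at $t+1$.

*Step 6: entries.* Write $\Delta=\Delta_{t+1}$. The range of $L_{t+1}$ lies in that of $\Pi$, so $\Delta=P\Delta+P^\perp\Delta\Pi$. That is,
$$\Delta_{ij}=\langle Pe_i,\Delta e_j\rangle+\langle\Delta P^\perp e_i,\Pi e_j\rangle .$$
By (H2) and (H3) at $t+1$, we have $\|\Delta e_j\|\le2w$ and $\|\Delta P^\perp e_i\|\le2w+\|\Delta\|\sqrt\nu\le3w$. Hence $\gamma(\Delta)\le2w\sqrt\nu+21w\omega\le23\omega^2\tau$. This proves (H4) and completes the induction.

**The limit.** If $L_0,\dots,L_t$ are regular, then (5) and Lemma 10(1) give
$$\|M_s-M_{s-1}\|_F\le2\theta^s\tau\sqrt k\qquad(1\le s\le t).$$
For $t>n$ this implies $\|M_t-M_n\|_F\le K\theta^n\tau\sqrt k\le\omega^2\tau$, because $\omega^2\ge1/n$ and $n$ is large. Claim $(*)$ at time $n$ then shows that $L_{t+1}$ is regular. So these bounds hold for all $t$.

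Thus $M_t$ converges to a matrix $\hat M$ with $\|\hat M-M_n\|_F\le\omega^2\tau$. By $(*)$, its spectral projection $\hat Q$ for $\{|x|\ge\tau\}$ is regular.

Put $\hat L=\mathcal D_\tau(\hat M)$. Then $\|\hat L-L_{n+1}\|_F\le\omega^2\tau$, so (H2) and (H4) give the three error bounds of the theorem. In particular $\|\hat L-L\|_\infty\le24\omega^2\tau\le\frac12$. By continuity and (4),
$$\hat M=L+\Phi+g(\hat L-L)=\hat L+\psi(Y-\hat L).$$
By Lemma 3, $\hat L$ solves (1).

**Uniqueness.** Let $L'$ be any solution, and put $R'=\psi(Y-L')$ and $\hat R=\psi(Y-\hat L)$. The subdifferential is monotone, and $\psi$ is nondecreasing and 1-Lipschitz. Hence
$$0\le\langle R'-\hat R,L'-\hat L\rangle\le-\|R'-\hat R\|_F^2,$$
so $R'=\hat R$. At clean positions $|\hat R_{ij}|\le\frac32<\lambda$, which forces $L'_{ij}=\hat L_{ij}$. Thus $B\circ(L'-\hat L)=0$.

Since $\hat R\in\tau\partial\|L'\|_*$, the range of $L'$ lies in the span of the eigenvectors of $\hat R$ with eigenvalues $\pm\tau$. As $\hat R=\hat M-\mathcal D_\tau(\hat M)$, this span is the range of $\hat Q$. So $L'$ and $\hat L$ are both regular, and Lemma 11 gives $L'=\hat L$. Lemma 3 then determines $\hat S$. ∎

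### A.3 Section 3

#### A.3.1 Proof of Corollary 7

The errors outside $\Omega$ are symmetric. For part 1, take $\sigma=2\sigma_0$. Then $\mathbb P(|E_{ij}|\le\sigma)\ge(1-\alpha_0)(1-2e^{-2})$, and case (b) applies.

For part 2, put $\zeta=2e^{-\sigma^2/2\sigma_0^2}$ and $\rho=\alpha+\zeta$. For large $C$ we have $\zeta\le c/(\mu r+\log n)$ and $\rho\le(1+\alpha_0)/2$. Under the first alternative, $\eta\le\alpha+\zeta$. Under the second, $\mathbb P(|E_{ij}|\ge3\sigma)\ge\alpha-\zeta$, so $\eta\le2\zeta$. Case (a) applies in both. ∎

#### A.3.2 Proof of Theorem 8

Put $p=n/2$ and $b=\lfloor n/(\mu r)\rfloor+1$. The hypotheses give $1/b<\mu r/n$, $rb\le p$ and $d<b$. Let the columns of $V\in\mathbb R^{p\times r}$ be the normalized indicators of $r$ disjoint sets of size $b$.

*The case $d\le\sqrt n$.* Take $\Omega=\varnothing$ and $L=(tV+\sigma X)V^\top$, with $X$ uniform on $\{\pm1\}^{p\times r}$. For sufficiently large $t$, all these matrices have rank $r$ and are $\mu$-incoherent.

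The statistic $(YV-tV)/\sigma$ is sufficient, and it equals $X$ plus standard Gaussian noise. Given the data, the entries of $X$ are independent. So the number of wrong signs in any guess of $X$ stochastically dominates a binomial variable with $pr$ trials and success probability $\mathbb P(N(0,1)>1)>0.15$.

Guess $X$ by the signs of $\tilde LV-tV$. Each wrong sign contributes at least $\sigma^2$ to $\|(\tilde L-L)V\|_F^2$. Hence $\|\tilde L-L\|_F^2\ge\sigma^2pr/10$ with probability at least $1/2$.

*The case $d>\sqrt n$.* We apply the two-point contamination argument of Chen, Gao and Ren (2018) to each block. Put $a=\sigma d/(2b)$. For $v$ uniform on $\{\pm1\}^r$, let $L=ab\,V\operatorname{diag}(v)V^\top$. Its $j$th diagonal block is constant and equal to $av_j$.

Let $\varphi_\pm$ be the densities of $N(\pm a,\sigma^2)$, and let $\delta\le a/\sigma$ be their total variation distance. The density $\max(\varphi_+,\varphi_-)/(1+\delta)$ is obtained from either of them by contamination with probability $\delta/(1+\delta)\le d/(2b)$. Contaminate the entries of each block independently in this way, and let $\Omega$ be the set of contaminated positions. Then $Y$ is independent of $v$.

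Guess $v_j$ by the sign of the mean of $\tilde L$ on block $j$. With probability at least $1/2$, at least $r/2$ guesses are wrong, and then
$$\|\tilde L-L\|_F^2\ge\frac r2a^2b^2=\frac{\sigma^2rd^2}8 .$$
By a Chernoff bound, $\Omega$ has more than $d$ positions in some row or column with probability at most $ne^{-d/6}\le1/4$. Conditionally on $v$ and an admissible $\Omega$, the model belongs to the stated class. So some model in the class incurs this error with probability at least $1/4$.

*Spectral norm.* A best rank-$r$ approximation $\tilde L_r$ of $\tilde L$ satisfies $\|\tilde L_r-L\|_F\le2\sqrt{2r}\,\|\tilde L-L\|$. Apply the Frobenius bound to the estimator $\tilde L_r$. ∎
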